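# The Exact Approximability of Min-Cost Flow with Preplanning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network must carry a random amount of flow from a source to a sink. Capacity can be bought now, or at $\lambda$ times the price once the amount is known. Immorlica, Karger, Minkoff and Mirrokni asked whether the linear program for this problem is integral, and whether the problem has a combinatorial algorithm. We show that the integrality gap is exactly $e/(e-1)$ for rational $\lambda\ge2$, and we give a formula for smaller $\lambda$. A combinatorial algorithm attains this ratio. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm for integer capacities attains a smaller constant.

More generally, we determine the gap and the approximation threshold for every fixed multistage scenario tree. Their supremum over all trees is $e$. With two stages, $m$ scenarios and a separate inflation factor on each arc, both equal $m$.

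## 1 Introduction

Network flow is the standard example of a problem in which integrality is free. A designer who knows the demand can solve a linear program and obtain a plan in whole cables. It is natural to hope that this survives a little uncertainty, and the least uncertainty one can introduce is a single number: the network, the source and the sink are known, but the amount to be sent is not.

This is the first problem treated by Immorlica, Karger, Minkoff and Mirrokni [6] in their study of preplanning. They solve its fractional version by linear programming, and they show by example that optimal plans behave oddly. For instance, the capacity bought in advance need not form paths. They close by asking whether an integral optimum always exists and, if so, whether it can be found combinatorially.

The difficulty is that cheapest flows of different values need not contain one another. A good plan should choose flows that overlap, so that capacity bought for a small demand remains useful for a large one. A simple algorithm ignores this possibility. Whenever it buys, it buys an entire min-cost flow and budgets the full price for it.

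In this paper we show that, in the worst case, the simple algorithm is optimal. There are networks in which cheap flows for all the demands overlap almost perfectly, yet an efficient algorithm can extract essentially no benefit from the overlap.

**1.1 Our Results.** Capacity is bought in integer amounts, subject to an upper bound on each arc, and the scenarios are listed explicitly. We say that a problem has *threshold* $\alpha$ if three things hold:

- A deterministic polynomial-time algorithm finds an integer plan of cost at most $\alpha$ times the LP value.
- The integrality gap of the LP, taken as a supremum over instances, is $\alpha$.
- For every $\epsilon>0$, there is no polynomial-time $(\alpha-\epsilon)$-approximation unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

**Two stages.** For every rational $\lambda>1$, the problem of [6] has threshold
$$\alpha_\lambda=\frac{e^\tau}{e^\tau-\tau},\qquad \tau=\min(1,\lambda-1).$$
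This is $e/(e-1)\approx1.582$ when $\lambda\ge2$.

**Many stages.** Suppose information arrives gradually, according to a scenario tree $\mathcal T$. Every fixed tree has a threshold $\alpha(\mathcal T)$, given by a formula that does not involve networks. The supremum of $\alpha(\mathcal T)$ over all trees is $e$.

**Arc-dependent inflation.** With two stages, a fixed number $m$ of scenarios, and a factor $\lambda_a\ge1$ for each arc, the threshold is $m$. Thus solving each scenario separately gives the best possible ratio.

All lower bounds hold with unit capacities, both in acyclic directed networks and in undirected networks. The first two need only costs in $\{0,1\}$ and, for each $\epsilon$, a constant number of scenarios.

The algorithms are short, and our main contribution is the matching lower bound. It has two parts. The first is a network in which the demand value alone controls which of several routing patterns a flow must follow. The second is a *Forest Property* of sparse samples of 2-to-1 games, which prevents different patterns from sharing costly arcs.

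**1.2 Related work.** Approximation algorithms for two-stage problems were developed in [6, 16], with general methods following in [4, 17]. For flows, hardness is known in neighboring models: integer capacity installation for a constant number of traffic matrices [15], two-stage robust flow with an uncertain demand vector [1], and incremental maximum flow [8]. We know of no earlier integrality gap or hardness result for the flow problem of [6].

The constants $e/(e-1)$ and $e$ come from ski rental [9] and online bidding [2]. Our upper bounds adapt those strategies, as incremental approximation algorithms do [12]. In the online setting the matching lower bounds reflect missing information. Here the whole distribution is known and the obstacle is computational. Lemma 3.1 is an instance of the greedy method for totally balanced matrices [5].

Random sparsification of constraint systems goes back to Trevisan [18]. Lee and Manurangsi [11] and Minzer and Zheng [14] use it to produce instances in which a labeling satisfies at most about as many constraints as there are variables; see also [19]. Those arguments take a union bound over labelings, and so need a nearly optimal tradeoff between alphabet size and soundness. We need a similar conclusion when a variable has several labels and a constraint can be counted several times. Our proof supplies this from the 2-to-1 Games Theorem [3, 10], with no condition on the alphabet size.

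## 2 Preliminaries

In this section we define the problem and the ratio $\alpha(\mathcal T)$, and show that it suffices to prove lower bounds for directed networks.

**2.1 Formal Problem Statement.** We are given a network with source $s$, sink $t$, costs $c_a\ge0$ and integer capacity bounds. We are also given a rooted *scenario tree* $\mathcal T$ with leaves $1,\dots,m$. Leaf $i$ has an integer demand $d_i\ge0$ that the network can carry. Each node $u$ has a positive rational *weight* $w(u)$, which is the probability of reaching $u$ times the price factor there. We write $u\preceq u'$ if $u$ lies on the path from the root to $u'$, ends included.

A *plan* buys a capacity vector $b(u)\ge0$ at each node. For every leaf $i$, the total $\sum_{u\preceq i}b(u)$ must respect the bounds and support an $s$-$t$ flow of value $d_i$. The cost of the plan is
$$\sum_u w(u)\;c\cdot b(u).$$
Let $\mathsf{LP}$ be the least cost of a plan and $\mathsf{OPT}$ the least cost of an integer plan.

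The problem of [6] is the case of a star whose root has weight $1$ and whose leaves have weights $\lambda p_i$, where $p_i$ is the probability of demand $d_i$. There it is enough to require integrality at the root, since the second stage is an ordinary min-cost flow problem.

**2.2 The Ratio of a Tree.** For a vector $C\ge0$ indexed by the leaves, define
$$\mathrm{Sum}(C)=\min\Big\{\sum_u w(u)z(u):\ z\ge0,\ \sum_{u\preceq i}z(u)\ge C_i\ \text{ for all } i\Big\},$$
$$\mathrm{Max}(C)=\min\Big\{\sum_u w(u)z(u):\ z\ge0,\ \max_{u\preceq i}z(u)\ge C_i\ \text{ for all } i\Big\}.$$
In the first problem purchases accumulate. In the second, each purchase starts from scratch. Set
$$\alpha(\mathcal T)=\sup_{C\ne0}\frac{\mathrm{Max}(C)}{\mathrm{Sum}(C)}.$$

Both functions are continuous, positively homogeneous, and positive for $C\ne0$. The supremum is therefore approached by positive integer vectors $C$. After scaling such a vector, we may assume that $\mathrm{Sum}(C)$ has an integral optimal solution.

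**2.3 Undirected Networks.** The following reduction is standard for maximum flow (see [13]).

**LEMMA 2.1.** *A directed unit-capacity instance with no arc into $s$ can be turned into an undirected unit-capacity instance with the same tree, the same nonzero costs, and the same values of $\mathsf{LP}$ and $\mathsf{OPT}$.*

*Proof.* Replace each arc $a=(v,v')$ by a new vertex $p$, an edge $vp$ of cost $c_a$, and edges $pv'$, $sv'$, $pt$ of cost zero. Add the number of arcs to every demand. We may assume that the three free edges are bought at the root.

Suppose $vp$ has capacity $b_a\le1$. Fix an $s$-$t$ cut $S$ of the original vertices, with $s\in S$, and place $p$ optimally. If $v'\in S$, exactly one of $pv'$ and $pt$ is cut, so we put $p$ with $v$. If $v'\notin S$, then $sv'$ is cut and it is best to put $p$ outside $S$. The gadget thus contributes $1+b_a$ if $a$ leaves $S$, and $1$ otherwise. Hence for every $b$ the maximum flow increases by exactly the number of arcs. ∎

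## 3 Buying Whole Flows

Number the leaves so that $d_1\le\dots\le d_m$. Let $C_i$ be the least cost of a flow of value $d_i$, so that $C_1\le\dots\le C_m$.

**3.1 The Algorithm.** We first solve $\mathrm{Max}(C)$. The dual solution found along the way will also drive the lower bound.

**LEMMA 3.1.** *For rational $0\le C_1\le\dots\le C_m$, a greedy algorithm finds an optimal solution of $\mathrm{Max}(C)$ and rational numbers $\pi_i\ge0$ such that $\sum_i\pi_i=\mathrm{Max}(C)$ and*
$$\sum_{i\le j,\ u\preceq i}\pi_i\le w(u)C_j\qquad\text{for all }u,j.\tag{1}$$

*Proof.* Let $P(u,j)=\{i\le j:u\preceq i\}$, and give this set the price $w(u)C_j$. Then $\mathrm{Max}(C)$ is the least price of a cover of the leaves by such sets. Any $\pi\ge0$ satisfying (1) gives the lower bound $\sum_i\pi_i$ on that price.

Start from $\pi=0$. For $i=m,\dots,1$, raise $\pi_i$ as far as (1) allows. Among the sets that contain $i$ and are now tight, let $P_i=P(u_i,j_i)$ be one with $u_i$ closest to the root. Afterwards, for $i=1,\dots,m$, select $P_i$ if $i$ is not yet covered.

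Suppose a leaf $k$ with $\pi_k>0$ lies in two selected sets $P_i$ and $P_{i'}$, where $i<i'$. The set $P_{i'}$ was tight before any index below $i'$ was raised, so $i'\le k\le j_i$. The nodes $u_i$ and $u_{i'}$ are comparable, as both lie on the path to $k$.

If $u_i\preceq u_{i'}$, then $i'\in P_i$, and $P_{i'}$ would not have been selected. Otherwise $u_{i'}$ is a proper ancestor of $u_i$. Then $P_{i'}$ contains $i$ and was already tight when $P_i$ was chosen, contradicting that choice.

So each positive $\pi_k$ is counted in exactly one selected set. These sets are tight, so their total price is $\sum_k\pi_k$. ∎

Our algorithm computes an integral min-cost flow for each demand and runs the greedy procedure. For each selected set $P(u,j)$, it buys at $u$ whatever is missing from the flow of value $d_j$.

**THEOREM 3.1.** *The algorithm finds an integer plan of cost at most $\mathrm{Max}(C)\le\alpha(\mathcal T)\cdot\mathsf{LP}$.*

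*Proof.* Each leaf $i$ receives the capacity of a flow of value at least $d_i$. The capacity held is a coordinatewise maximum of feasible flows, so it respects the bounds. The cost is at most the price of the cover.

For any fractional plan, $z(u)=c\cdot b(u)$ is feasible for $\mathrm{Sum}(C)$. Hence $\mathsf{LP}\ge\mathrm{Sum}(C)$. ∎

**3.2 Two Stages.** We next evaluate the ratio for stars.

**LEMMA 3.2.** *The supremum of $\alpha(\mathcal T)$ over two-stage trees with inflation $\lambda$ is $\alpha_\lambda$.*

*Proof.* Write $\alpha=\alpha_\lambda$. Lay the leaves along $[0,\lambda)$ in nonincreasing order of $C_i$, giving leaf $i$ a half-open interval of length $w(i)$. This turns $C$ into a nonincreasing function, and
$$\mathrm{Sum}(C)=\min_{z\ge0}\Big(z+\int_0^\lambda(C-z)^+\Big)\ge\int_0^1C.$$

Draw $\theta\in[0,\tau]\cup\{\infty\}$ with
$$\Pr[\theta\le x]=G(x)=(\alpha-1)\big(e^{\min(x,\tau)}-1\big)\qquad(0\le x<\infty).$$
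This is possible because $1-G(\tau)=\alpha(1-\tau)\ge0$. If $\theta$ is finite, buy $C(\theta)$ at the root and serve the uncovered leaves separately. This costs at most $C(\theta)+\int_0^\theta C$. If $\theta=\infty$, buy nothing at the root and pay $\int_0^\lambda C$.

The expectation of this bound is linear in $C$. For the indicator function of $[0,x)$ it equals $G(x)+\int_0^x(1-G)$. For $x\le\tau$ this is $\alpha x$. Beyond $\tau$ it has slope $\alpha(1-\tau)$, and it equals $\alpha$ at $x=\lambda$. It is therefore at most $\alpha\min(x,1)$. Since $C$ is a nonnegative combination of such indicators, $\mathrm{Max}(C)\le\alpha\int_0^1C$.

For the converse, take $m$ equally likely leaves. Give each the value of $C^*(x)=e^{-\min(x,\tau)}$ at the left end of its interval. We have $C^*(\theta)+\int_0^\theta C^*\ge1$ for every $\theta\in[0,\lambda)$, and also $\int_0^\lambda C^*\ge1$. Hence $\mathrm{Max}(C)\ge1$. Taking $z=e^{-\tau}$ gives $\mathrm{Sum}(C)\le1-\tau e^{-\tau}+o(1)=1/\alpha+o(1)$ as $m\to\infty$. ∎

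The proof gives a particularly simple randomized algorithm with the optimal ratio: draw a quantile of the demand, without looking at the network, and buy one min-cost flow for it (or nothing, if $\theta=\infty$).

**3.3 Many Stages.** For general trees the ratio is governed by geometric rounding.

**LEMMA 3.3.** *The supremum of $\alpha(\mathcal T)$ over all trees is $e$. It is approached by trees whose prices grow by a common factor at each stage.*

*Proof.* Let $z$ be feasible for $\mathrm{Sum}(C)$, and put $Z(u)=\sum_{u'\preceq u}z(u')$. Consider the grid $\{e^{k+\xi}:k\in\mathbb Z\}$, with $\xi$ uniform in $[0,1)$. Let $z'(u)$ be $e$ times the largest grid point in $[Z(u)-z(u),Z(u))$, or zero if there is none.

If $Z(i)>0$, the largest grid point below $Z(i)$ lies in the interval of some $u\preceq i$, and then $z'(u)\ge Z(i)$. Thus $z'$ is feasible for $\mathrm{Max}(C)$. The grid has intensity $dx/x$, so $\mathrm E[z'(u)]\le e\,z(u)$.

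For the converse, fix a rational $\beta\in(1,1.4]$. Take a path $u_1,\dots,u_m$ starting at the root, with leaf $i$ a child of $u_i$. Branch by fair coins, and let prices grow by $2/\beta$ per stage. Then $w(u_i)=\beta^{1-i}$ and $w(i)\ge\beta^{-i}$. Put $C_i=\beta^i$. Buying the increments along the path gives
$$\mathrm{Sum}(C)\le\beta+(m-1)(\beta-1).$$

In $\mathrm{Max}(C)$, a path node that covers $k\ge1$ leaves pays at least $\beta^k\ge ek\ln\beta$. A leaf that covers itself pays at least $1\ge e\ln\beta$. So $\mathrm{Max}(C)\ge em\ln\beta$. Now let $m\to\infty$ and then $\beta\to1$. ∎

## 4 Sampled Constraints and the Forest Property

When constraints are bijections between labels, any forest of them can be satisfied by propagation. In this section we build sparse constraint graphs in which it is hard to do noticeably better, even with several labels per variable.

**4.1 Tests.** It is convenient to work with a symmetric form of two-prover games.

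**DEFINITION 4.1.** A *test* consists of a set $\Omega$ of size $n$, an alphabet $\Sigma$ of size $q$, and a distribution on triples $(\omega,\omega',R)$. Each of $\omega,\omega'$ is uniform on $\Omega$. In the relation $R\subseteq\Sigma\times\Sigma$, every label has at most two partners in each direction. The test is

- *$\gamma$-spread* if, conditioned on any value of $\omega$, no value of $\omega'$ has probability above $\gamma$;
- *$\delta$-complete* if some $f:\Omega\to\Sigma$ has $\Pr[(f(\omega),f(\omega'))\in R]\ge1-\delta$;
- *$\delta$-sound* if all $f,f':\Omega\to\Sigma$ have $\Pr[(f(\omega),f'(\omega'))\in R]\le\delta$.

A *2-to-1 game* is a bipartite multigraph in which each edge carries a map from left labels to right labels, with at most two preimages per label. A labeling satisfies an edge if the map sends its left label to its right label. The *value* is the largest fraction of edges that one labeling satisfies. As usual, edge weights can be replaced by parallel edges. The following is the only hardness result we use.

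**THEOREM 4.1 (2-to-1 Games Theorem [3, 10]).** *For every $\delta>0$ there is a $q$ such that it is $\mathcal{NP}$-hard to distinguish 2-to-1 games with $q$ labels in all and value at least $1-\delta$ from those with value at most $\delta$.*

**COROLLARY 4.1.** *For every $\delta>0$ there is a $q$ such that, for every $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish $\delta$-complete from $\delta$-sound tests among $\gamma$-spread tests with alphabet size $q$.*

*Proof.* Let $\Omega$ contain $\lceil1/\gamma\rceil\deg(v)$ representatives of each vertex $v$ of the game. Choose a uniform edge, orient it at random, and choose independent uniform representatives $\omega,\omega'$ of its ends. Let $R$ be its constraint, read in that direction. Uniformity, spread and completeness are immediate.

For soundness, fix $f,f'$ and one of the two orientations. Label each vertex by applying $f$ or $f'$, according to its side, to a random representative. The expected fraction of satisfied edges equals the acceptance probability for that orientation, which is therefore at most $\delta$. ∎

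For integrality gaps we use the *shift test*. Here $\omega$ and $\omega'$ are independent, $\Sigma=\mathbb Z_q$, and $R=\{(\sigma,\sigma+\zeta):\sigma\in\mathbb Z_q\}$ for an independent uniform $\zeta$. This test is $1/n$-spread and $1/q$-sound.

**4.2 Sampling.** A *template* is a finite loopless digraph. We call its $V$ vertices *cells* and its $L$ arcs *links*. Given a template, a test and an integer $r$, we form the *sample graph* as follows.

Put a copy of $\Omega$ in each cell, and call the elements of these copies *sites*. For each link, give $r$ *slots* to every site $\omega$ of its tail cell. Each slot independently draws $(\omega',R)$ from the test conditioned on $\omega$. It becomes an edge, with relation $R$, to the site $\omega'$ of the head cell.

For each link, every site of the head cell *keeps* the first $r$ slots pointing to it, or all of them if there are fewer. The other slots are discarded. Finally, add *filler* edges so that every link carries an $r$-regular bipartite multigraph.

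**LEMMA 4.1.** *With probability at least $9/10$, one can choose a perfect matching on every link so that these matchings contain at most $10Ln/\sqrt r$ fillers in total. If the test is $\delta$-complete with labeling $f$, then with probability at least $9/10$ one can choose them so that at most $10Ln(\delta+1/\sqrt r)$ of their edges are fillers or are violated by $f$.*

*Proof.* Fix a link. The number of its slots pointing to a given site has mean $r$ and variance at most $r$, so its expected excess over $r$ is at most $\sqrt r$. There are as many fillers as discarded slots, hence at most $n\sqrt r$ in expectation. The expected number of slots violated by $f$ is at most $\delta rn$.

Split the multigraph into $r$ perfect matchings and take the best. Sum over the links and apply Markov's inequality. ∎

**4.3 The Forest Property.** Several flows may visit a site with different labels, so we must consider more than single labelings.

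**DEFINITION 4.2.** A *$B$-configuration* places at most $B$ *tokens* on each site. Every token has a label, and labels may repeat. For each kept slot, the configuration specifies a matching between the tokens at its two ends, in which every matched pair of labels belongs to the slot's relation. The tokens and matched pairs form a graph.

**THEOREM 4.2 (Forest Property).** *Fix a template, positive integers $r,B$, and $\eta>0$. There is a $\delta>0$ such that for every $q$ there is a $\gamma>0$ with the following property. For any $\delta$-sound, $\gamma$-spread test with alphabet size $q$, with probability at least $9/10$ every $B$-configuration satisfies*
$$\#\text{edges}\le\#\text{tokens}+\eta n.$$

A direct union bound over labels would fail, because $q$ may be enormous compared with $1/\delta$. However, one label and a few bits per edge determine all the labels of a connected component. Large components are thus cheap to describe. We show that a configuration with many surplus edges must often succeed on a fresh slot using labels that were already determined.

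*Proof.* Let $K=\max(2,\lceil\log_2q\rceil)$.

*Short cycles.* Ignore directions, and count two parallel edges as a cycle. Call a kept slot *tangled* if, in the graph of kept slots, it lies within distance $K$ of a cycle of length at most $K$.

The expected number of slots at a site is at most $rL$. The expected number joining two given sites is at most $rL\gamma$. Distinct slots are independent, so the expected number of cycles of length $k$ is at most $Vn(rL)^k\gamma$. The kept graph has degree at most $rL$, so each short cycle tangles a number of slots bounded in terms of $r,L,K$. For small enough $\gamma$, then, with probability at least $19/20$ at most $\eta n/(2B)$ slots are tangled.

Suppose this holds, and that some configuration violates the theorem.

*Roots.* Fix an order of the slots in advance, and insert the configuration's edges one slot at a time. After each slot, choose a *root* token in every rootless component that has at least $K$ tokens. The components that receive roots are pairwise disjoint, so there are at most $BVn/K$ roots.

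Now repeat the insertion with all these roots present from the start. Call a token *known* when its component contains a root. Between slots, every component of unknown tokens has fewer than $K$ tokens.

Consider the moment just before an untangled kept slot is inserted. We claim that an unknown component contains at most one token from the two end sites of that slot. Otherwise, join two such tokens by a path in the component. Consecutive edges of the path come from distinct slots, since each slot carries a matching. The path therefore projects to a nonbacktracking walk on sites. Either this walk is closed, or the new slot closes it. In both cases we obtain a cycle of length at most $K$ within distance $K$, a contradiction.

Consequently, each edge of an untangled slot that has an unknown end reduces the number of unknown components by one. That number never increases, so there are at most $\#\text{tokens}$ such edges in all. Tangled slots carry at most $\eta n/2$ edges. More than $\eta n/2$ edges remain, so at least $\eta n/(2B)$ slots contain an edge between tokens that were known before that slot.

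*Descriptions.* Number the tokens at each site by elements of $\{1,\dots,B\}$. A *description* lists the roots and their labels. For every slot it also gives a partial matching on token numbers, with two bits per matched pair. The bits say which of the at most two partners each label is of the other. Discarded slots get empty matchings. The set of possible descriptions does not depend on the sample, and its size is at most
$$2^{BVn}\,q^{BVn/K}\,(4B+1)^{BrLn}\le\big(4^{BV}(4B+1)^{BrL}\big)^n.$$

Each description defines a decoder. The decoder starts with the root labels and watches the slots being drawn. After each draw it adds the described edges. It then propagates labels to unlabeled tokens as far as possible, in a fixed order, along all edges present. It never changes a label, and it skips any instruction naming a partner that does not exist. Thus it maintains a growing list of at most $B$ labels per site, depending only on the slots drawn so far.

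Call a slot a *hit* if its relation contains a pair from the lists held at its two ends just before it is drawn. Given the description of our configuration, the decoder recovers the label of every known token. It therefore has at least $\eta n/(2B)$ hits.

*Counting hits.* Fix any description. Let $I_i$ indicate that slot $i$ is a hit, and let $p_i$ be the probability of this given the earlier slots.

For any fixed lists of size at most $B$, soundness bounds the probability that a fresh draw of the test accepts some pair from the lists by $B^2\delta$. Replacing the current lists by the decoder's final lists can only increase each $p_i$. Summing over the $rn$ slots of each link shows that, for every outcome,
$$\sum_ip_i\le rLnB^2\delta.$$
Also $\mathrm E[\delta^{-I_i}\mid\text{earlier slots}]\le e^{p_i/\delta}$. Hence $\prod_i\delta^{-I_i}e^{-p_i/\delta}$ has expectation at most one, and Markov's inequality gives
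$$\Pr\Big[\sum_iI_i\ge\frac{\eta n}{2B}\Big]\le\big(e^{rLB^2}\delta^{\eta/(2B)}\big)^n.$$

Choose $\delta$ so that
$$4^{BV}(4B+1)^{BrL}e^{rLB^2}\delta^{\eta/(2B)}\le1/20.$$
This choice does not depend on $q$. By a union bound, with probability at least $19/20$ no description has that many hits. Together with the bound on tangled slots, this proves the theorem. ∎

## 5 Lower Bounds for Flow Predesign

Our network is a long strip, with flow entering along the top and leaving along the bottom. There are $m$ types of step. Types of low index cross the strip in few steps and so are cheap, but they drift far to the right. A large demand nearly saturates both sides of the strip. This leaves little room for drift, and forces the flow onto types of high index.

**5.1 The Network.** Fix integers $1\le C_1\le\dots\le C_m$ and a small rational $\epsilon>0$. Put
$$H=\prod_jC_j,\quad h_j=H/C_j,\quad M=\lceil3/\epsilon\rceil,\quad g_j=M^{m-j},\quad Y=MH,\quad N=Mg_1Y.$$
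The template has a cell $(x,y,k)$ for all integers $1\le x\le N$, $0\le y<Y+H$ and $1\le k\le C_m$. We call $k$ the *sheet*. A link of *type* $j$ goes from $(x,y,k)$ to $(x+g_jh_j,\,y+h_j,\,k)$ whenever the latter is a cell.

Choose $r$ so that $10L/\sqrt r\le\epsilon/2$. Given a test, draw the sample graph and build the following network. Every arc has capacity one, and arcs with no stated cost have cost zero.

1. For every site and label there is an arc of cost $1$, called a *station*.
2. For every edge of the sample graph and every pair of labels there is a *step*. It is an arc from the head of the first corresponding station to the tail of the second, and it has the type of its link. The step is *free* if the edge is a kept slot whose relation contains the pair. Otherwise it is *paid* and costs $1$.
3. For every $x$ there are vertices $s_x$ and $t_x$, with $Hn$ parallel arcs from $s$ to $s_x$ and $Hn$ from $t_x$ to $t$.
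4. Every site with $y<H$ has a *gate* vertex, with one arc from $s_x$ and an arc to each station of the site.
5. Every station with $y\ge Y$ has an arc to $t_x$.

The network is acyclic. The demands, and our unit of cost, are
$$d_i=Hn(N-g_iY),\qquad U=NYn.$$

**5.2 What the Demand Forces.** We first describe the intended flows.

**LEMMA 5.1.** *Choose a perfect matching on every link. There are $d_i$ site-disjoint paths, using only sheets $1,\dots,C_i$ and matching edges of type $i$, such that any choice of one label per site turns them into a flow of value $d_i$.*

*Proof.* Start a path at every site with $x\le N-g_iY$, $y<h_i$ and $k\le C_i$. Follow the type-$i$ matchings for $Y/h_i$ steps, ending in cell $(x+g_iY,\,y+Y,\,k)$. Paths from different starting cells visit different cells, and paths from the same cell are disjoint. Each $s_x$ or $t_x$ that is used carries $h_iC_in=Hn$ paths. ∎

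Conversely, no flow can make much use of lower types. Write $n_j(F)$ for the number of type-$j$ steps in an integral flow $F$.

**LEMMA 5.2.** *Every integral flow $F$ of value $d_i$ satisfies*
$$\sum_{j\ge i}\frac{n_j(F)}{C_j}\ge(1-\epsilon)U.$$

*Proof.* Decompose $F$ into $d_i$ paths. Along each one, $y$ increases by at least $Y-H$. So $\sum_jn_j(F)h_j\ge d_i(Y-H)$, and dividing by $H$ gives
$$\sum_j\frac{n_j(F)}{C_j}\ge(1-1/M)^2U.$$

Let $A_x$ and $A'_x$ be the amounts of flow through $s_x$ and $t_x$. Both are at most $Hn$. The total increase of $x$ along the paths is
$$\sum_jn_j(F)g_jh_j=\sum_xx(A'_x-A_x)\le N\sum_x(Hn-A_x)=N(HnN-d_i)=g_iHU.$$
Since $g_j\ge Mg_i$ for $j<i$, it follows that $\sum_{j<i}n_j(F)/C_j\le U/M$. Subtracting leaves at least $(1-3/M)U$. ∎

**5.3 Sharing Stations.** Suppose scenario $i$ earns a *reward* $\rho_{ij}\ge0$ for each step of type $j$. Given integral flows $F_1,\dots,F_m$, define the *load* of an arc by
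$$\ell(a)=\max_j\sum_{i:\,a\in F_i}\rho_{ij}.$$
The next lemma says that, for a sound test, a station supports only one type's worth of reward on average.

**LEMMA 5.3.** *Fix rational rewards $\rho_{ij}$, not all zero. There is a $\delta>0$ such that for every $q$ there is a $\gamma>0$ with the following property. For any $\delta$-sound, $\gamma$-spread test with alphabet size $q$, with probability at least $9/10$ all integral flows $F_1,\dots,F_m$ satisfy*
$$\sum_{i,j}\rho_{ij}\,n_j(F_i)\le\sum_{a:\,c_a=1}\ell(a)+\epsilon U.$$

*Proof.* The paths of one flow use distinct gates. Each follows at most $Y+H$ edges of the sample graph, whose in-degree is at most $rm$. Hence at most $D=\sum_{k=0}^{Y+H}(rm)^k$ of them visit any given site. In particular, at most $mD$ stations per site have positive load.

Let $J$ be a common denominator of the rewards. For each station $a$, put $J\ell(a)$ tokens with its label on its site. A site receives at most $B=mDJ\sum_{i,j}\rho_{ij}$ tokens, a bound that does not depend on the test.

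For each free step $a'$ of type $j$, place $J\sum_{i:\,a'\in F_i}\rho_{ij}$ edges between the tokens of its two stations. Fix a slot and a station $a$ at one of its ends. A flow that uses $a$ uses at most one step of that slot at $a$, and other flows use none. So the slot needs at most $J\ell(a)$ edge ends at $a$, and we can give them distinct tokens. The result is a $B$-configuration.

Apply the Forest Property with $\eta=\epsilon$ and divide by $J$. The reward on free steps is at most the total load of the stations plus $\epsilon n\le\epsilon U$. The reward on each paid step is at most its own load. ∎

**5.4 The Threshold.** We can now prove the main result.

**THEOREM 5.1.** *For every fixed scenario tree $\mathcal T$, flow predesign has threshold $\alpha(\mathcal T)$. The lower bounds hold with unit capacities and costs in $\{0,1\}$, in acyclic networks and in undirected networks.*

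*Proof.* Theorem 3.1 gives the algorithm. By Lemma 2.1, it suffices to prove the lower bounds for our acyclic networks.

Choose a positive integer vector $C$ with $\mathrm{Max}(C)/\mathrm{Sum}(C)$ close to $\alpha(\mathcal T)$, such that $\mathrm{Sum}(C)$ has an integral optimum $z$. Number the leaves in nondecreasing order of $C_i$, and let $W=\max_uw(u)$. Take $\pi$ from Lemma 3.1 and set
$$\rho_{ij}=\pi_i/C_j\ \text{ for }j\ge i,\qquad\rho_{ij}=0\ \text{ for }j<i.$$

Fix $\epsilon$, and with it the template and $r$. Next choose $\delta$ small enough for Lemma 5.3, and so that $10L\delta\le\epsilon/2$. Then take $q$ from Corollary 4.1, or take $q\ge1/\delta$ for the shift test. Finally take $\gamma$ from Lemma 5.3, and for the shift test take $n\ge1/\gamma$. With these choices both bounds in Lemma 4.1 are at most $\epsilon U$.

*Sound tests make $\mathsf{OPT}$ large.* Suppose the conclusion of Lemma 5.3 holds, and consider any integer plan. For each $i$, choose an integral flow $F_i$ of value $d_i$ within the capacity available at leaf $i$. Every scenario that uses an arc $a$ lies at or below a node that buys $a$. By (1),
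$$\ell(a)=\max_j\frac1{C_j}\sum_{i\le j,\ a\in F_i}\pi_i\le\sum_uw(u)b_a(u).$$
So the plan costs at least the total load of the arcs of cost one. By Lemma 5.2, the total reward is at least $(1-\epsilon)U\sum_i\pi_i$. Lemma 5.3 now gives
$$\mathsf{OPT}\ge\big((1-\epsilon)\,\mathrm{Max}(C)-\epsilon\big)U.\tag{2}$$

*Complete tests make $\mathsf{OPT}$ small.* Let $f$ be the labeling, and call a station *honest* if its label agrees with $f$. Route each demand through honest stations as in Lemma 5.1, using the matchings of Lemma 4.1. The $m$ flows use at most $\epsilon U$ paid steps in total.

Buy the arcs of cost zero at the root, and buy each flow's paid steps at its leaf. Put $Z(u)=\sum_{u'\preceq u}z(u')$. At node $u$, buy the honest stations of every sheet $k$ with $Z(u)-z(u)<k\le Z(u)$. Since $Z(i)\ge C_i$, leaf $i$ receives sheets $1,\dots,C_i$, and no arc is bought twice on its path. A sheet has $N(Y+H)n\le(1+\epsilon)U$ honest stations. The plan therefore costs at most
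$$\big((1+\epsilon)\,\mathrm{Sum}(C)+W\epsilon\big)U.\tag{3}$$

*Hardness.* For the tests of Corollary 4.1, all parameters except $n$ are constants, so the network is built in randomized polynomial time. With probability at least $9/10$, a sound test gives (2). With probability at least $9/10$, a complete test gives a plan of cost at most (3). As $\epsilon\to0$, the ratio of these bounds tends to $\mathrm{Max}(C)/\mathrm{Sum}(C)$. An approximation within any smaller constant would therefore give $\mathcal{NP}\subseteq\mathcal{BPP}$.

*Integrality gap.* Use the shift test. With probability at least $8/10$, both (2) and the first part of Lemma 4.1 hold. Spread each path of Lemma 5.1 evenly over the $q$ stations of every site it visits. On a kept slot, send $1/q$ along each of the $q$ free steps, which form a bijection between the labels. On a filler, send $1/q$ along each of the $q$ paid steps joining equal labels.

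Now use the previous plan, buying $1/q$ of every station of a site in place of its honest station. This fractional plan costs at most (3), while $\mathsf{OPT}$ satisfies (2). ∎

Combining Theorem 5.1 with Lemmas 3.2 and 3.3 gives the explicit constants.

**COROLLARY 5.1.** *Two-stage flow predesign with rational inflation $\lambda>1$ has threshold $\alpha_\lambda$. Multistage flow predesign, with the scenario tree part of the input, has threshold $e$.*

An undirected unit-capacity instance asks for a random number of edge-disjoint paths between one pair of vertices. So multistage stochastic survivable network design, with unbounded requirements, has no $(e-\epsilon)$-approximation unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Its deterministic version has a 2-approximation [7].

## 6 Arc-Dependent Inflation

A common factor $\lambda$ may look like a mere convenience. We show that the constant ratio depends on it. Suppose there are two stages, and arc $a$ costs $c_a$ in advance and $\lambda_ac_a$ afterwards, where $\lambda_a\ge1$.

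**THEOREM 6.1.** *For every fixed $m$, two-stage flow predesign with $m$ scenarios and arc-dependent inflation has threshold $m$. The lower bounds hold with unit capacities, in acyclic networks and in undirected networks.*

*Proof.* For each scenario $i$, compute an integral min-cost flow of value $d_i$ under the costs $c_a\min(1,p_i\lambda_a)$. Its cost is at most $\mathsf{LP}$. On each arc, buy in advance the largest amount used by a scenario with $p_i\lambda_a\ge1$, and buy whatever is missing afterwards. The total is at most $m\cdot\mathsf{LP}$.

For the lower bounds, use the network of Section 5 with $C_1=\dots=C_m=1$. Let $\rho_{ij}$ be $1$ if $i=j$ and $0$ otherwise, and choose $\delta,q,\gamma$ as before. Let $p_i$ be proportional to $\epsilon^i$. Give all existing arcs inflation $1/p_m$. In series with each step of type $j$, add a unit-capacity *toll* arc with cost $\epsilon/p_j$ and inflation $1$.

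For a complete test, buy all honest stations and the required paid steps in advance, and buy tolls afterwards. The flow for scenario $i$ takes $d_iY\le U$ steps, all of type $i$, and each adds $\epsilon$ to the expected cost. The total is at most $(1+(m+2)\epsilon)U$. For the shift test, spreading over the labels gives a fractional plan with the same bound.

For a sound test, consider an integer plan with flows $F_i$. Every station or paid step that is used contributes at least $1$ to the plan's cost, and has load at most $1$. Unused arcs have load zero. By Lemma 5.3, the plan spends at least $\sum_in_i(F_i)-\epsilon U$ on these arcs.

A toll arc $a$ contributes at least $c_a\sum_{i:\,a\in F_i}p_i$. Since $\epsilon p_i/p_j\ge1$ for $j>i$, the tolls contribute at least $\sum_i\sum_{j>i}n_j(F_i)$. By Lemma 5.2, the total cost is at least $(m(1-\epsilon)-\epsilon)U$.

The ratio of the two bounds tends to $m$ as $\epsilon\to0$. The reduction of Lemma 2.1 applies unchanged, with the edge $vp$ inheriting $\lambda_a$. ∎

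## 7 Conclusions and Open Problems

We have answered the questions of [6] about min-cost flow with preplanning. The linear program is not integral for any rational $\lambda>1$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, a combinatorial algorithm that buys whole flows has the best possible approximation ratio on every fixed scenario tree.

Several questions remain. Our reduction is randomized, and a deterministic construction with the Forest Property would be the main step toward the same thresholds under $\mathcal P\ne\mathcal{NP}$. For a given number of stages, the threshold is the supremum of $\alpha(\mathcal T)$ over trees of that depth, but we have no closed form beyond two stages. Finally, our networks are far from planar, and it would be interesting to know whether planar instances admit an approximation scheme.
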